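\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Ran}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short memory feedback, attainable decay rates and complete
stabilizability of neutral type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

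\begin{document}
\maketitle

\begin{abstract}
Two rank conditions are known to characterize complete stabilizability of a
linear neutral type system with unit delay, when the feedback reads the state
over the whole delay interval. Under these conditions we determine what can be
done by linear time-invariant feedback which reads only the last $h<1$ units of
time and does not use the current derivative. Let $A_c$ be the restriction of the
neutral matrix to its controllable subspace, of dimension $r$. The supremum of the
decay rates attainable with some memory $h<1$ is exactly $-\frac1r\ln|\det A_c|$.
If $A_c$ is singular, every rate is attainable with every memory $h>0$. So the
critical memory for complete stabilization is either $1$ or $0$. For one input,
and $A_c$ singular but not nilpotent, the number of delayed derivatives needed
with a fixed memory $h<1$ grows linearly with the rate $\omega$. If zero is a
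simple eigenvalue of $A_c$ and $h\le 1/2$, this number is of order $\omega/h$.
\end{abstract}

\noindent\textbf{Keywords:} Neutral type system, complete stabilizability,
feedback memory, decay rate, Mahler measure.

\section{Introduction}

We deal with the control system of neutral type
\begin{equation}\label{sys}
\dot z(t)=A\dot z(t-1)
+\int_{-1}^0\left[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\right]\dd\theta
+Bu(t),
\end{equation}
where $z(t)\in\Rset^n$ and $u(t)\in\Rset^m$. All matrices are real, the entries of
$A_2,A_3$ belong to $L_2(-1,0)$, and $B\ne0$ throughout. The neutral matrix $A$ is
often written $A_{-1}$. The state is the segment $z_t(\theta)=z(t+\theta)$ in
$H^1=H^1(-1,0;\Rset^n)$, and the characteristic matrix is
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A
-\int_{-1}^0\e^{\lambda\theta}\left[\lambda A_2(\theta)+A_3(\theta)\right]\dd\theta .
$$

Rabah, Sklyar and Barkhayev \cite[Theorem 6]{RSB} (Theorem 3.5 of the arXiv
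version) proved that the feedbacks
\begin{equation}\label{fb1}
u(t)=F_{-1}\dot z(t-1)
+\int_{-1}^0\left[F_2(\theta)\dot z(t+\theta)+F_3(\theta)z(t+\theta)\right]\dd\theta
\end{equation}
stabilize \eqref{sys} completely, that is, with an arbitrary decay rate, if and
only if
\begin{itemize}
\item[(C1)] $\rank\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n$ for all
$\lambda\in\Cset$,
\item[(C2)] $\rank\begin{pmatrix}\mu I-A&B\end{pmatrix}=n$ for all
$\mu\in\Cset\setminus\{0\}$.
\end{itemize}

The law \eqref{fb1} needs the past over the whole delay interval. Our aim is to
find how far this interval can be shortened. A \emph{feedback with memory}
$h\in(0,1]$ is a law
\begin{equation}\label{fb}
u(t)=\int_{[-h,0)}\eta(\dd\theta)\,\dot z(t+\theta)
+\int_{-h}^0\left[F_2(\theta)\dot z(t+\theta)+F_3(\theta)z(t+\theta)\right]\dd\theta,
\end{equation}
where $\eta$ is any real matrix of finite Borel measures and $F_2,F_3$ have real
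entries in $L_2(-h,0)$. We call the two terms the \emph{neutral part} and the
\emph{regular part}. The point $\theta=0$ is excluded from the neutral part
because a term $\dot z(t)$ creates an algebraic loop, and solving this loop
with the help of \eqref{sys} brings back $\dot z(t-1)$.

The answer is expressed through
$$
V=\Ran\begin{pmatrix}B&AB&\cdots&A^{n-1}B\end{pmatrix},\qquad r=\dim V,\qquad
A_c=A|_V .
$$
Under (C1) and (C2), the supremum of the decay rates attainable with memory less
than one is
$$
\omega_*=-\frac1r\ln|\det A_c|\in(-\infty,+\infty]
$$
(Theorem~\ref{th:rate}). In particular, such a system can be exponentially
stabilized with memory less than one exactly when $|\det A_c|<1$, however large
the individual eigenvalues of $A$ are. For any given $h\in(0,1)$, complete
stabilizability with memory $h$ is equivalent to (C1), (C2) and
\begin{itemize}
\item[(C3)] $\rank\begin{pmatrix}AB&\cdots&A^{n}B\end{pmatrix}<
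\rank\begin{pmatrix}B&AB&\cdots&A^{n-1}B\end{pmatrix}$
\end{itemize}
(Theorem~\ref{th:complete}). Condition (C3) says that $AV\neq V$, that is,
$\det A_c=0$. It does not depend on $h$. For single-input systems satisfying
(C1)--(C3), with $A$ not nilpotent, we also bound from both sides the rate
attainable with $p$ delayed derivatives (Theorem~\ref{th:number}).

Feedback stabilization of neutral systems goes back to
\cite{Pandolfi,OConnorTarn}; see also \cite{Salamon}. The usual scheme, followed
in \cite{RSB}, first replaces $A$ by $A+BF_{-1}$ and then moves finitely many
eigenvalues. Its first step is not available when $h<1$. The later paper
\cite{BRS} keeps the class \eqref{fb1}, and the modal controllability results of
\cite{MK} also use the delays of the plant. For retarded systems, long memory
can be traded for a finite-dimensional dynamic compensator \cite{KKT}. Complete
stabilization by memoryless feedback is studied in \cite{MWY} for a class of
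abstract equations with a delayed state. Short artificial delays are a known
tool for ordinary differential equations \cite{FS}. We know of no earlier
determination of the rates attainable for \eqref{sys} with memory shorter than
the delay. The sources of the tools we borrow are given where they are used.

Section~\ref{prel} collects facts on the closed-loop system and on polynomials.
Section~\ref{neutral} contains the bound on the rate, the construction of the
feedback and the two main theorems. Section~\ref{number} is devoted to the number
of delays, and Section~\ref{examples} to examples.

\section{Preliminary results}\label{prel}

We write $\Pi_\sigma=\{\lambda:\real\lambda\ge\sigma\}$. An \emph{exponential sum
with delays} $h_j$ is a finite sum $\sum_j a_j\e^{-h_j\lambda}$ with scalar or
matrix coefficients. It is \emph{real} if the $a_j$ are real.

\subsection{The closed-loop system}

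Let $\cL_h$ be the class of functions
$\int_{-h}^0\e^{\lambda\theta}[\lambda F_2(\theta)+F_3(\theta)]\dd\theta$ with real
$F_2,F_3\in L_2$. Let $\cM_h$ be the class of Laplace transforms of finite real
measures on $[0,h]$, and $\cK_h\subset\cM_h$ the subclass given by measures with
bounded density. The same notation is used for matrices. Integration against a
finite measure is a bounded functional on $H^1(-h,0)$, so the Riesz theorem gives
the first of the inclusions
\begin{equation}\label{classes}
\cM_h\subset\cL_h,\qquad \lambda\cK_h\subset\cL_h,\qquad
\cM_h\cM_{h'}\subset\cM_{h+h'},\qquad \cK_h\cM_{h'}\subset\cK_{h+h'} .
\end{equation}
The others are immediate.

A feedback \eqref{fb} is described by
$\Phi(\lambda)=\int\e^{\lambda\theta}\eta(\dd\theta)$ and by the transform
$f\in\cL_h$ of its regular part. Put
$$
\Delta_F(\lambda)=\Delta(\lambda)-\lambda B\Phi(\lambda)-Bf(\lambda),\qquad
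D(\lambda)=I-\e^{-\lambda}A-B\Phi(\lambda).
$$
By the Riemann--Lebesgue lemma, for every $\sigma$,
\begin{equation}\label{asym}
\lambda^{-1}\Delta_F(\lambda)-D(\lambda)\to0\qquad
\text{as }|\lambda|\to\infty\text{ in }\Pi_\sigma .
\end{equation}
Since $|\eta|([-\delta,0))\to0$ as $\delta\to0$, the closed-loop equation for
$\dot z$ is solved by contraction in $L_2$ on successive intervals of a fixed small
length. Hence every $z_0\in H^1$ gives a unique solution in $H^1_{\rm loc}$.

\begin{definition}
A feedback gives the decay rate $\omega\in\Rset$ if there is $C$ such that all
closed-loop solutions satisfy $\|z_t\|_{H^1}\le C\e^{-\omega t}\|z_0\|_{H^1}$ for
$t\ge0$. We denote by $\omega(h)$ the supremum of the rates given by feedbacks
with memory $h$. System \eqref{sys} is completely stabilizable with memory $h$ if
$\omega(h)=+\infty$.
\end{definition}

The next two lemmas are standard. We prove them in the form we need.

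\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item If a feedback gives the rate $\omega$, then $\det\Delta_F(\lambda)\neq0$ for
$\real\lambda>-\omega$.
\item If $\inf_{\Pi_\sigma}|\det D|>0$ and $\det\Delta_F$ has no zero in
$\Pi_\sigma$, then $\|\Delta_F(\lambda)^{-1}\|\le C/(1+|\lambda|)$ in $\Pi_\sigma$,
and the feedback gives the rate $-\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Delta_F(\lambda)v=0$, the real and imaginary parts of $\e^{\lambda t}v$ are
solutions. This proves 1.

In 2, the matrix $D^{-1}$ is bounded in $\Pi_\sigma$, and the estimate follows
from \eqref{asym} and compactness. Extend $z_0$ to $\varphi\in H^1(-1,\infty)$,
vanishing for $t\ge1$, with $\|\varphi\|\le C\|z_0\|$. The equation for
$y=z-\varphi$ is the closed-loop equation with zero initial state and a forcing
term $\psi$, supported in $[0,2]$, with $\|\psi\|_{L_2}\le C\|z_0\|$. The functions
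$Y=\Delta_F^{-1}\hat\psi$ and $\lambda Y$ belong to the Hardy space $H^2$ of the
half-plane $\real\lambda>\sigma$, with norms at most $C\|z_0\|$. By the
Paley--Wiener theorem, $Y$ is the Laplace transform of a function $y$ which
vanishes for $t\le0$ and satisfies
$\|\e^{-\sigma t}y\|_{H^1(\Rset)}\le C\|z_0\|$. By uniqueness $z=\varphi+y$, and the
decay estimate follows.
\end{proof}

\begin{lemma}\label{lem:away}
Let $G$ be entire and bounded in every $\Pi_\sigma$, and let $G(\lambda)\to1$
uniformly as $\real\lambda\to+\infty$. If $G(\lambda)\ne0$ for
$\real\lambda>\sigma_0$, then $\inf_{\Pi_\sigma}|G|>0$ for all $\sigma>\sigma_0$.
\end{lemma}

\begin{proof}
Suppose that $G(x_j+\ii y_j)\to0$ with $x_j\ge\sigma$. The $x_j$ are bounded. Along
a subsequence $x_j\to x$ and, by Montel's theorem, $G(\lambda+\ii y_j)$ converges
locally uniformly. The limit vanishes at $x$ and tends to $1$ at $+\infty$. This
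contradicts Hurwitz's theorem.
\end{proof}

\subsection{Polynomials with prescribed coefficients}

For integers $N>d\ge1$ put
\begin{equation}\label{gamma}
\gamma(N,d)=\prod_{j=1}^d\frac{N+j}{N-j},\qquad\text{so that}\qquad
\ln\gamma(N,d)\ge\sum_{j=1}^d\frac{2j}{N}=\frac{d(d+1)}{N}.
\end{equation}
The polynomial of the following lemma is not new. It comes from the classical
sine expansion of Gegenbauer polynomials \cite[\S4.9]{Szego}. Dmitrishin, Gray and
Stokolos \cite{DGS} showed that it is extremal among antisymmetric reciprocal
polynomials with the same gap and with all zeros on the unit circle.

\begin{lemma}\label{lem:geg}
There are real polynomials $P,Q$ of degree at most $d$, with $P(0)=1$ and
$|Q(0)|=\gamma(N,d)$, such that all zeros of $\Gamma(w)=P(w)+w^NQ(w)$ lie on the
unit circle.
\end{lemma}

\begin{proof}
Let $M=N-d-1$, and let $C_M$ be the orthogonal polynomial of degree $M$ for the
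weight $(1-x^2)^{d+1/2}$ on $[-1,1]$. It has the parity of $M$ and has $M$ simple
zeros in $(-1,1)$. The function $T(\varphi)=\sin^{2d+1}\varphi\;C_M(\cos\varphi)$ is
a sine polynomial of exact degree $N+d$, and all its frequencies have the parity
of $N+d$. Write $\sin j\varphi=\sin\varphi\;U_{j-1}(\cos\varphi)$, where
$\deg U_{j-1}=j-1$. For $1\le j\le M$,
$$
\int_0^\pi T(\varphi)\sin j\varphi\,\dd\varphi
=\int_{-1}^1C_M(x)U_{j-1}(x)(1-x^2)^{d+1/2}\dd x=0 .
$$
So only the frequencies $N-d,N-d+2,\dots,N+d$ occur. Therefore
$\e^{\ii(N+d)\varphi}T(\varphi)$ is a constant multiple of
$\Gamma(\e^{2\ii\varphi})$, where $\Gamma(w)=\sum_{j\in S}g_jw^j$ is real, $g_0=1$
and $S=\{0,\dots,d\}\cup\{N,\dots,N+d\}$.

The polynomial $\Gamma$ has a zero of order $2d+1$ at $w=1$ and $M$ other zeros on
the unit circle. These are all its $N+d$ zeros. The multiple zero gives
$\sum_{j\in S}g_jj^l=0$ for $0\le l\le2d$. As $S$ has $2d+2$ elements, $g_j$ is
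proportional to $1/\prod_{i\in S\setminus\{j\}}(j-i)$. Hence
$$
|g_N|=\frac{d!\;N(N+1)\cdots(N+d)}{N(N-1)\cdots(N-d)\;d!}=\gamma(N,d).\qedhere
$$
\end{proof}

Placing a zero of maximal multiplicity to control the other zeros is a familiar
idea for delay equations \cite{BMN}. Here we use it to move all zeros of an
exponential sum while keeping its terms with integer delays.

\begin{lemma}\label{lem:scalar}
Let $\chi(\mu)=\prod_{i=1}^s(1-\alpha_i\mu)=1+c_1\mu+\dots+c_s\mu^s$ be a real
polynomial of degree $s\ge1$, and let $\alpha_{\max}=\max|\alpha_i|$. Consider
functions
\begin{equation}\label{G}
G(\lambda)=\chi(\e^{-\lambda})+\sum_{j=0}^{\ell-1}R_j(\lambda)\e^{-j\lambda},
\end{equation}
where the $R_j$ are real exponential sums. One can achieve
$\inf_{\Pi_\sigma}|G|>0$ in each of the following situations.
\begin{enumerate}
\item $\ell=s+1$, the delays of the $R_j$ are among $1/N,\dots,sd/N$, where
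$N>d\geq1$ and $N$ is odd, and $\sigma>\ln\alpha_{\max}-\ln\gamma(N,d)$.
\item $\ell=s$, the delays of the $R_j$ lie in $(0,1)$, and
$\sigma>\frac1s\ln|c_s|$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Choose $\xi_i$ with $\xi_i^NQ(0)=-\alpha_i$. Since $N$ is odd, we can take
$\xi_i$ real for real $\alpha_i$, and conjugate for conjugate $\alpha_i$. With
$w=\e^{-\lambda/N}$, put
$$
G(\lambda)=\prod_{i=1}^s\Gamma(\xi_iw)
=\prod_{i=1}^s\left[P(\xi_iw)+\e^{-\lambda}\xi_i^NQ(\xi_iw)\right].
$$
The right side is a real polynomial in $w$ and $\e^{-\lambda}$, of degrees at most
$sd$ and $s$. Its part free of $w$ is $\chi(\e^{-\lambda})$, so $G$ has the form
\eqref{G}. In $\Pi_\sigma$ we have
$|\xi_iw|^N\le\alpha_{\max}\e^{-\sigma}/\gamma(N,d)<1$, and Lemma~\ref{lem:geg}
applies.

2. A shift of $\lambda$ replaces $c_j$ by $c_j\e^{-j\sigma}$, so we may assume that
$\sigma=0$ and $|c_s|<1$. Choose $\vartheta$ and $\varepsilon>0$ with
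$|c_s|<\vartheta<\e^{-\varepsilon}$. The function $\exp(2\varepsilon w/(1-w))$ has
modulus greater than $\e^{-\varepsilon}$ for $|w|<1$. Its Taylor coefficient at
$w^i$ is at least $2\varepsilon^2(i-1)$, as the quadratic term of the exponential
series shows. Fix a large $i$, replace $w$ by $tw$ with $t<1$ close to $1$, and
truncate the series. We obtain a real polynomial $W$ with $W(0)=1$ and
$|W|\ge\vartheta$ for $|w|\le1$, whose coefficient $\beta>0$ at $w^i$ satisfies
$$
\vartheta\Big(1-\beta^{-1}\sum_{j=1}^{s-1}|c_j|\Big)>|c_s| .
$$
For $N>\deg W$, the polynomial
$$
W(w)\Big(1+\beta^{-1}\sum_{j=1}^{s-1}c_jw^{jN-i}\Big)+c_sw^{sN}
$$
therefore has no zero in the closed unit disc. The exponents of $W(w)w^{jN-i}$ lie
strictly between $(j-1)N$ and $(j+1)N$. So this polynomial has degree $sN$ and
constant term $1$, and its coefficient at $w^{jN}$ is $c_j$. It remains to
substitute $w=\e^{-\lambda/N}$.
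\end{proof}

\subsection{A technical lemma}

We shall twice reduce the number of inputs to one. The tool is an analogue, for
entire matrices, of Heymann's lemma \cite{Heymann}.

\begin{lemma}\label{lem:hey}
Let $M(\lambda)$ be an entire $n\times n$ matrix and $B$ a real matrix with
$\rank\begin{pmatrix}M(\lambda)&B\end{pmatrix}=n$ for all $\lambda\in\Cset$. Let
$b\ne0$ be a real vector in $\Ran B$. Then there are arbitrarily small real
matrices $F$ such that $\rank\begin{pmatrix}M(\lambda)-BF&b\end{pmatrix}=n$ for all
$\lambda\in\Cset$.
\end{lemma}

\begin{proof}
Multiplying on the left by a real invertible matrix, we may assume that $\Ran B$
is spanned by the last $l$ coordinate vectors and that $b$ is the last one. The
first $n-l$ rows of $M$ are then independent at every $\lambda$. We may subtract
small real constant rows from the other rows, and we must make the first $n-1$
rows independent at every $\lambda$.

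Suppose that this is done for the rows $M_1,\dots,M_j$, where $j\le n-2$. A
constant row is suitable for $M_{j+1}$ unless it is a value of the holomorphic map
$$
\Psi:\Cset^{j+1}\to\Cset^n,\qquad
\Psi(\lambda,a)=M_{j+1}(\lambda)-\sum_{i\le j}a_iM_i(\lambda).
$$
The set $\Psi^{-1}(\Rset^n)$ is real analytic, and every real analytic set is a
countable union of analytic submanifolds \cite{BM}. On each of them the
differential of $\Psi$ takes values in the intersection of $\Rset^n$ with a complex
subspace of dimension at most $j+1<n$. This intersection is a proper subspace of
$\Rset^n$. By Sard's theorem the real values of $\Psi$ form a null set in $\Rset^n$.
So arbitrarily small suitable rows exist, and we conclude by induction.
\end{proof}

\section{The neutral type system: decay rates and complete stabilizability}
\label{neutral}

In a basis whose first $r$ vectors span $V$,
$$
A=\begin{pmatrix}A_c&*\\0&A_u\end{pmatrix},\qquad
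B=\begin{pmatrix}B_c\\0\end{pmatrix},
$$
where $A_u$ is absent if $r=n$. By the Hautus test, (C2) means that $A_u$ is
nilpotent. From now on
$$
\chi(\mu)=\det(I-\mu A)=1+c_1\mu+\dots+c_s\mu^s,
$$
where $s$ is the number of nonzero eigenvalues of $A$, counted with multiplicity,
and $\alpha_{\max}$ is the spectral radius of $A$. Under (C2) we have
$\chi(\mu)=\det(I-\mu A_c)$. If, in addition, (C3) fails, then $s=r$ and
$|c_s|=|\det A_c|$.

If (C3) holds, some real row vanishes on $AV$ but not on $V=\Ran B+AV$. In this
case we fix a real row $k$ and a real vector $g$ with
\begin{equation}\label{k}
kAV=\{0\},\qquad kBg=1 .
\end{equation}

\subsection{The obstruction}

No rank condition is assumed in the following statement.

\begin{proposition}\label{pr:bound}
If a feedback with memory $h<1$ gives the rate $\omega$, then
$\omega\le\omega_*$, and all eigenvalues of $A_u$ have modulus at most
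$\e^{-\omega}$.
\end{proposition}

\begin{proof}
We have $\|\Phi(\lambda)\|\le\beta(\real\lambda)$, where
$\beta(x)=\int\e^{x\theta}|\eta|(\dd\theta)$. Since $\eta$ is carried by $[-h,0)$,
$$
\beta(x)\to0\quad(x\to+\infty),\qquad \e^x\beta(x)\to0\quad(x\to-\infty).
$$
By Montel's theorem, along a sequence of integers $j\to\infty$ the functions
$\Phi(\lambda+2\pi\ii j)$ converge locally uniformly to an entire function
$\Phi_\infty$ with the same bound. Let $\Phi_c$ consist of its first $r$ columns. By
\eqref{asym}, the functions
$(\lambda+2\pi\ii j)^{-n}\det\Delta_F(\lambda+2\pi\ii j)$ converge locally
uniformly to $G(\lambda)\det(I-\e^{-\lambda}A_u)$, where
\begin{equation}\label{Gc}
G(\lambda)=\det\left(I-\e^{-\lambda}A_c-B_c\Phi_c(\lambda)\right).
\end{equation}
The function $G$ is bounded in vertical strips and, uniformly in the imaginary
part of $\lambda$,
$$
G(\lambda)\to1\quad(\real\lambda\to+\infty),\qquad
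\e^{r\lambda}G(\lambda)\to\det(-A_c)\quad(\real\lambda\to-\infty).
$$
By Lemma~\ref{lem:stab} and Hurwitz's theorem, neither $G(\lambda)$ nor
$\det(I-\e^{-\lambda}A_u)$ vanishes for $\real\lambda>-\omega$. This proves the
claim about $A_u$.

Take $\sigma>-\omega$. By Lemma~\ref{lem:away} and the two limits above, the function
$$
R(\lambda)=\e^{-r(\lambda-\sigma)}\,
\frac{\overline{G(2\sigma-\bar\lambda)}}{G(\lambda)}
$$
is holomorphic and bounded in $\Pi_\sigma$. Its modulus on the line
$\real\lambda=\sigma$ is $1$. By the Phragm\'en--Lindel\"of principle, $|R|\le1$ in
$\Pi_\sigma$. Letting $\lambda\to+\infty$ we get $\e^{-r\sigma}|\det A_c|\le1$, that
is, $-\sigma\le\omega_*$. Finally let $\sigma$ decrease to $-\omega$.
\end{proof}

\subsection{Choice of the neutral part}

We show that the functions of Lemma~\ref{lem:scalar} can be produced by feedback,
up to an arbitrarily small error.

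\begin{lemma}\label{lem:real}
Assume {\rm(C2)}. Put $\ell=s+1$ if {\rm(C3)} holds and $\ell=s$ otherwise. Let $G$
have the form \eqref{G}, with real exponential sums $R_j$ whose delays lie in
$(0,h)$. Then, for every $\sigma$, the function $G$ is a uniform limit in
$\Pi_\sigma$ of determinants $\det D$ in which $\Phi$ is a real exponential sum with
delays in $(0,h)$. If $m=1$, then $G=\det D$ for such a $\Phi$, which contains only
the delays of the $R_j$.
\end{lemma}

\begin{proof}
\emph{Reduction to dimension $\ell$.} Let $\Theta_1:\Rset^n\to\Rset^s$ be the
projection onto $\Ran A^n$ along $\Ker A^n$, written in a real basis. Then
$\Theta_1A=A_1\Theta_1$, where $A_1$ is invertible and $\det(I-\mu A_1)=\chi(\mu)$.
If (C3) fails, put $\Theta=\Theta_1$ and $A'=A_1$. If it holds, put
$$
\Theta=\begin{pmatrix}k\\ \Theta_1\end{pmatrix},\qquad
A'=\begin{pmatrix}0&0\\0&A_1\end{pmatrix}.
$$
In both cases $A'$ has size $\ell$, $\det(I-\mu A')=\chi(\mu)$, and
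$\Theta A=A'\Theta$ on $V$. Let $B'=\Theta B$. The pair $(A',B')$ satisfies the
Hautus test at the nonzero eigenvalues by (C2), and at zero by \eqref{k}. Let
$b'=B'g$, where $g$ is given by \eqref{k} if (C3) holds, and is any real vector
with $B'g\ne0$ otherwise. Then
\begin{equation}\label{rk}
\rank\begin{pmatrix}A'&b'\end{pmatrix}=\ell .
\end{equation}
Write $\mu=\e^{-\lambda}$ and look for $\Phi=\Phi'\Theta$. Since
$\Theta(I-\mu A)^{-1}B=(I-\mu A')^{-1}B'$, we have
\begin{equation}\label{red}
\det D=\chi(\mu)\det\left(I_m-\Phi'(I-\mu A')^{-1}B'\right)
=\det(I-\mu A'-B'\Phi')
\end{equation}
when $\chi(\mu)\neq0$. The outer terms are equal everywhere by continuity.

\emph{Reduction to one input.} Lemma~\ref{lem:hey}, applied to $I-\mu A'$, gives a
real $F$ such that $E=I-B'F$ is invertible and
$\rank\begin{pmatrix}E-\mu A'&b'\end{pmatrix}=\ell$ for all $\mu\in\Cset$. Together
with \eqref{rk}, this means that the pair $(E^{-1}A',E^{-1}b')$ is controllable.
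Define a real polynomial $\ell\times\ell$ matrix $S(t)$ by
$$
\adj(I-tB'F-\mu A')\,b'=S(t)\,(1,\mu,\dots,\mu^{\ell-1})^{\top}.
$$
If $yS(1)=0$, then $y(E-\mu A')^{-1}b'=0$ for small $\mu$, and controllability gives
$y=0$. So $\det S(t)\not\equiv0$, and $S(t)^{-1}$ is meromorphic at $t=0$. Let
$T(t)=\sum_{j=0}^JT_jt^{-j}$ be the sum of the terms of nonpositive degree in its
Laurent series. Then $T(t)S(t)-I$ is a polynomial matrix vanishing at $t=0$.

\emph{The feedback.} Choose $\tau\in(0,h)$ such that $J\tau$ is smaller than every
delay in $R=(R_0,\dots,R_{\ell-1})$. For $\varepsilon>0$ put
$$
t=\varepsilon\e^{-\tau\lambda},\qquad \Phi'(\lambda)=tF-gR(\lambda)T(t).
$$
This is a real exponential sum with delays in $(0,h)$. By \eqref{red} and the
formula for a rank one perturbation of a determinant,
$$
\det D=\det(I-tB'F-\mu A')+R(\lambda)T(t)S(t)(1,\mu,\dots,\mu^{\ell-1})^\top
=G(\lambda)+O(\varepsilon),
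$$
uniformly in $\Pi_\sigma$. If $m=1$, the pair $(A',b')$ is already controllable. We
then take $F=0$, the matrix $S$ is constant, $T=S^{-1}$, and there is no error term.
\end{proof}

\subsection{Choice of the regular part}

In this subsection we assume (C1). We fix $h\in(0,1)$, $\sigma\in\Rset$ and a real
exponential sum $\Phi$ with delays in $(0,h)$ such that
\begin{equation}\label{Dgood}
\inf_{\Pi_\sigma}|\det D|>0 .
\end{equation}
Only finitely many eigenvalues remain in $\Pi_\sigma$. That they can be removed by a
regular part with memory one is classical \cite{Pandolfi,Salamon}. We need this fact
with a prescribed input direction.

\begin{lemma}\label{lem:one}
For every real $b\in\Ran B$, $b\ne0$, there are a real constant matrix $F_0$ and a
row $f_1\in\cM_1$ such that the matrices
$$
\Delta_1=\Delta-\lambda B\Phi-BF_0,\qquad \Delta_2=\Delta_1-bf_1
$$
satisfy $\det\Delta_2\ne0$ and $\|\Delta_2^{-1}\|\le C/(1+|\lambda|)$ in $\Pi_\sigma$.
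\end{lemma}

\begin{proof}
By (C1) and Lemma~\ref{lem:hey}, choose $F_0$ such that
$\rank\begin{pmatrix}\Delta_1(\lambda)&b\end{pmatrix}=n$ for all $\lambda$. By
\eqref{asym} and \eqref{Dgood}, $\det\Delta_1$ has finitely many zeros in
$\Pi_\sigma$. Let $p_0$ be the real monic polynomial with these zeros and their
multiplicities. Let $p_1$ be a real monic polynomial of the same degree without
zeros in $\Pi_\sigma$.

At a zero of $p_0$ the matrix $\Delta_1$ has rank $n-1$ and $b\notin\Ran\Delta_1$, so
$(\adj\Delta_1)b\ne0$. Hermite interpolation gives a polynomial row $Y_0$ with
$Y_0(\adj\Delta_1)b\equiv p_0-p_1$ modulo $p_0$ in the ring of entire functions.
Let $Y$ be the polynomial row of degree less than $\deg p_0$ congruent to
$Y_0\adj\Delta_1$ (if $p_0=1$, then $Y=0$). We have
$$
Yb=p_0-p_1,\qquad Y\Delta_1\equiv0\pmod{p_0}.
$$
Both relations survive if the coefficients of $Y$ are replaced by their real parts,
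so we take $Y$ real. The row $f_1=Y\Delta_1/p_0$ is entire, and
$$
\det\Delta_2=\det(I-bY/p_0)\det\Delta_1=(p_1/p_0)\det\Delta_1
$$
has no zero in $\Pi_\sigma$.

Now $Y/p_0$ is strictly proper and $\Delta_1\in\lambda\cM_1+\cM_1$. So, for large
$\real\lambda$, the row $f_1$ is the Laplace transform of a locally finite measure on
$[0,\infty)$ whose density on $(1,\infty)$ is an exponential polynomial. The
transform of this tail is $\e^{-\lambda}$ times a strictly proper rational function.
It is entire because $f_1$ is, hence it is zero. Thus $f_1\in\cM_1$. The estimate of
$\Delta_2^{-1}$ follows from Lemma~\ref{lem:stab}.
\end{proof}

\begin{proposition}\label{pr:reg}
Under {\rm(C1)} and \eqref{Dgood}, there is a feedback with neutral part $\Phi$ and
with some memory $h'<1$ which gives the rate $-\sigma$. If {\rm(C3)} holds, one can
take $h'=h$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:one} with $b=Bg\ne0$, where $g$ satisfies \eqref{k} if (C3)
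holds. By Lemma~\ref{lem:stab}, it suffices to find a row $f_2\in\cL_{h'}$ such that
$\Delta_1-bf_2$ is invertible in $\Pi_\sigma$. The regular part is then $F_0+gf_2$.

For the first claim, write $f_1$ as an element of $\cL_1$ and obtain $f_2$ by
restricting its two kernels to $[-h',0]$. Then
$\sup_{\Pi_\sigma}\|f_1-f_2\|/(1+|\lambda|)\to0$ as $h'\to1$. The estimate of
$\Delta_2^{-1}$ shows that any $h'\in(h,1)$ close enough to $1$ will do.

Now assume (C3). Let $h_0<h$ be the largest delay in $\Phi$, with $h_0=0$ if
$\Phi=0$. Put
$$
\rho=k-kB\Phi=kD+\e^{-\lambda}kA\in\cM_{h_0}.
$$
The complexification of $V$ is invariant under $D(\lambda)$, so it contains
$D(\lambda)^{-1}b$. By \eqref{k},
\begin{equation}\label{rho}
\rho D^{-1}b=1\qquad\text{in }\Pi_\sigma .
\end{equation}
This identity will allow a high gain at low frequencies which does no harm at high
frequencies.

Let $a=1-\sigma$ and $\zeta=\lambda+a$, so that $\real\zeta\ge1$ in $\Pi_\sigma$. The
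vector $v=\zeta\Delta_2^{-1}b$ is bounded in $\Pi_\sigma$. By \eqref{asym},
$v-D^{-1}b\to0$ at infinity, and so $\rho v\to1$ by \eqref{rho}. The row
$X=(1-\rho v)k\Delta_2/\zeta$ is holomorphic in $\Pi_\sigma$, is real on the real
axis, tends to $0$ at infinity, and satisfies $(\rho+X)v=1$. The function $1/\zeta$
maps $\Pi_\sigma\cup\{\infty\}$ onto a closed disc. Hence $X$ is a uniform limit of
real polynomials in $1/\zeta$ without constant term. Fix such a row
$K=\sum_{j=1}^qK_j\zeta^{-j}$, with $q\ge1$, for which
$$
|(\rho+K)v|\ge1/2\qquad\text{in }\Pi_\sigma .
$$

Next we cancel the pole of $K$ by a factor with short memory. Let $\delta=(h-h_0)/q$
and
$$
W(\lambda)=1-\frac{\int_0^\delta\e^{-\lambda t}\dd t}{\int_0^\delta\e^{at}\dd t}.
$$
Since $|\e^{-\lambda t}|\le\e^{(a-1)t}$ in $\Pi_\sigma$, we have $|W|\ge c>0$ there.
Clearly $W-1\in\cK_\delta$. Also $W/\zeta\in\cK_\delta$, with the density
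$\e^{-at}\int_t^\delta\e^{ax}\dd x\big/\int_0^\delta\e^{ax}\dd x$. By
\eqref{classes}, $W^qK$ and $(W^q-1)\rho$ belong to $\cK_h$. Hence, for every
$\kappa>0$, the row
$$
f_2=\zeta\rho-(\zeta+\kappa)W^q(\rho+K)
=-\zeta(W^q-1)\rho-\kappa W^q\rho-(\zeta+\kappa)W^qK
$$
belongs to $\cL_h$. We compute
$$
\frac{\det(\Delta_1-bf_2)}{\det\Delta_2}=1+\frac{(f_1-f_2)v}{\zeta}
=\Big[1-\rho v+\frac{f_1v}{\zeta}\Big]
+\Big(1+\frac\kappa\zeta\Big)W^q(\rho+K)v .
$$
The expression in square brackets is independent of $\kappa$, bounded in
$\Pi_\sigma$, and tends to $0$ at infinity. So its modulus is less than $c^q/2$
outside a compact subset of $\Pi_\sigma$. The last term has modulus at least
$|1+\kappa/\zeta|\,c^q/2$. The factor $|1+\kappa/\zeta|$ is at least $1$ in
$\Pi_\sigma$, and tends to infinity with $\kappa$ uniformly on that compact subset.
For large $\kappa$ the sum therefore has no zero in $\Pi_\sigma$.
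\end{proof}

\subsection{The main results}

\begin{theorem}\label{th:complete}
Let $0<h<1$. System \eqref{sys} is completely stabilizable by feedbacks \eqref{fb}
with memory $h$ if and only if
\begin{enumerate}
\item $\rank\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n$ for all
$\lambda\in\Cset$,
\item $\rank\begin{pmatrix}\mu I-A&B\end{pmatrix}=n$ for all
$\mu\in\Cset\setminus\{0\}$,
\item $\rank\begin{pmatrix}AB&\cdots&A^{n}B\end{pmatrix}<
\rank\begin{pmatrix}B&AB&\cdots&A^{n-1}B\end{pmatrix}$.
\end{enumerate}
In this case every rate is given by a feedback whose neutral part has finitely many
discrete delays, and no neutral part is needed if $A$ is nilpotent.
\end{theorem}

\begin{proof}
If (C1) fails at $\lambda_0$, then $\det\Delta_F(\lambda_0)=0$ for every feedback,
and $\omega(h)\le-\real\lambda_0$. If (C2) fails, $A_u$ has a nonzero eigenvalue. If
(C3) fails, $\omega_*<\infty$. In both cases $\omega(h)<\infty$ by
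Proposition~\ref{pr:bound}.

Conversely, assume the three conditions. If $A$ is nilpotent, then $\det D=1$ for
$\Phi=0$, and Proposition~\ref{pr:reg} applies for every $\sigma$. Let $s\ge1$. Given
$d\ge1$, let $N$ be the least odd integer greater than $sd/h$. Then $sd/N<h$ and
$d<N\le3sd/h$. For every $\sigma>\ln\alpha_{\max}-\ln\gamma(N,d)$, part 1 of
Lemma~\ref{lem:scalar} and Lemma~\ref{lem:real} provide a sum $\Phi$ with delays in
$(0,h)$ which satisfies \eqref{Dgood}. By Proposition~\ref{pr:reg} and \eqref{gamma},
\begin{equation}\label{low}
\omega(h)\ge\ln\gamma(N,d)-\ln\alpha_{\max}\ge\frac{h(d+1)}{3s}-\ln\alpha_{\max}.
\end{equation}
As $d$ is arbitrary, $\omega(h)=+\infty$.
\end{proof}

The bound of Proposition~\ref{pr:bound} is exact for every system satisfying the
criterion of \cite{RSB}.

\begin{theorem}\label{th:rate}
If {\rm(C1)} and {\rm(C2)} hold, then
$$
\sup_{0<h<1}\omega(h)=-\frac1r\ln|\det A_c| .
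$$
In particular, the system is then exponentially stabilizable by a feedback
\eqref{fb} with memory less than one if and only if $|\det A_c|<1$.
\end{theorem}

\begin{proof}
The supremum is at most $\omega_*$ by Proposition~\ref{pr:bound}. If $\det A_c=0$, it
is infinite by Theorem~\ref{th:complete}. Otherwise $s=r$ and
$\omega_*=-\frac1s\ln|c_s|$. For $\sigma>-\omega_*$, part 2 of Lemma~\ref{lem:scalar}
gives a function $G$ bounded away from zero in $\Pi_\sigma$. The finitely many delays
of its sums $R_j$ lie in $(0,h)$ for some $h<1$. Lemma~\ref{lem:real} gives a sum
$\Phi$ satisfying \eqref{Dgood}, and Proposition~\ref{pr:reg} gives the rate
$-\sigma$ with memory less than one.
\end{proof}

The obstruction disappears when the controller has one scalar state of its own,
whose recent past it can also read.

\begin{corollary}
If {\rm(C1)} and {\rm(C2)} hold, then system \eqref{sys}, extended by the equation
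$\dot z_{n+1}=u_{m+1}$, is completely stabilizable with every memory $h\in(0,1)$.
\end{corollary}

\begin{proof}
The extension preserves (C1) and (C2), and it replaces $A_c$ by the singular matrix
$\operatorname{diag}(A_c,0)$.
\end{proof}

\section{The number of delays}\label{number}

With memory one, a single delayed derivative serves for all rates. With shorter
memory this is no longer so. Let $\omega(h,p)$ be the supremum of the rates given by
feedbacks with memory $h$ whose neutral part is
$$
\sum_{i=1}^pF^{(i)}\dot z(t-h_i),\qquad 0<h_1<\dots<h_p\le h .
$$
The delays, the gains and the regular part are all free.

For a nonzero polynomial $P$, the Mahler measure $\mathfrak M(P)$ is the exponential
of the mean of $\ln|P|$ over the unit circle. We use Jensen's inequality
$|P(0)|\le\mathfrak M(P)$ and Mahler's inequality
$\mathfrak M(P')\le(\deg P)\,\mathfrak M(P)$ for nonconstant $P$ \cite{Mahler}. The
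next lemma adapts the argument of Dobrowolski and Smyth \cite{DS} and of Akhtari and
Vaaler \cite{AV}, including the passage to the limit due to Boyd \cite{Boyd}. Their
bounds depend only on the number of terms, whereas we have to keep track of the
positions of the exponents.

\begin{lemma}\label{lem:mahler}
Let $G(\lambda)=\sum_{i=0}^Jg_i\e^{-x_i\lambda}$, where $0=x_0<\dots<x_J$, $g_0=1$,
and the other $g_i$ are complex, possibly zero. If $G(\lambda)\ne0$ for
$\real\lambda>-\omega$, then
$$
|g_l|\,\e^{\omega x_l}\le\prod_{i<l}\frac{x_J-x_i}{x_l-x_i},\qquad 1\le l\le J .
$$
\end{lemma}

\begin{proof}
We may replace $G(\lambda)$ by $G(\lambda+\sigma)$, with $\sigma>-\omega$, and let
$\sigma$ decrease to $-\omega$ at the end. By Lemma~\ref{lem:away}, it is thus enough
to bound $|g_l|\neq0$ by the product when $|G|\ge c>0$ in $\Pi_0$. In this case
$G'/G$ is bounded in $\Pi_0$, and so is the branch of $\ln G$ which tends uniformly to
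$0$ as $\real\lambda\to+\infty$. Cauchy's theorem on tall rectangles shows that
$\ln|G(\ii y)|$ has mean value $0$ over $y\in\Rset$.

By Dirichlet's theorem there are integers $K\to\infty$ and $n_i=n_i(K)$ with
$Kx_i-n_i\to0$. Put $P_K(w)=\sum g_iw^{n_i}$. For a fixed integer vector $(a_i)$ and
large $K$, the relations $\sum a_in_i=0$ and $\sum a_ix_i=0$ are equivalent. Hence,
for a fixed polynomial $\psi$ and large $K$, the mean of $\psi(|P_K|^2)$ over the unit
circle equals the mean of $\psi(|G(\ii y)|^2)$. Choose $\psi(t)$ within $\varepsilon$
of $\frac12\ln\max(t,c^2)$ on $[0,(\sum|g_i|)^2]$. This gives
$\ln\mathfrak M(P_K)\le2\varepsilon$ for large $K$, so
$\limsup\mathfrak M(P_K)\le1$.

For large $K$ we have $0=n_0<\dots<n_J$. Put $Q_0=P_K$ and
$$
Q_{i+1}=wQ_i'-n_iQ_i=w^{n_i+1}(w^{-n_i}Q_i)',\qquad 0\le i<l .
$$
The exponents of $Q_i$ are among $n_i,\dots,n_J$, so
$\mathfrak M(Q_{i+1})\le(n_J-n_i)\mathfrak M(Q_i)$. The lowest coefficient of $Q_l$ is
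$g_l\prod_{i<l}(n_l-n_i)$. Therefore
$$
|g_l|\prod_{i<l}(n_l-n_i)\le\mathfrak M(Q_l)\le\mathfrak M(P_K)\prod_{i<l}(n_J-n_i).
$$
Divide by $K^l$ and let $K\to\infty$.
\end{proof}

\begin{theorem}\label{th:number}
Let $m=1$ and $0<h<1$. Assume {\rm(C1)--(C3)} and that $A$ is not nilpotent. Let
$\nu=r-s\ge1$ be the algebraic multiplicity of the eigenvalue $0$ of $A_c$.
\begin{enumerate}
\item For all $p\ge s$,
$$
\frac{(p+1)h}{3s^2}-\ln\alpha_{\max}\;\le\;\omega(h,p)\;\le\;
(p+1)\ln\frac{\nu}{1-h}-\frac1s\ln|c_s| .
$$
\item Let $r=2$, and let $\alpha$ be the nonzero eigenvalue of $A$. Fix the delays
$h_i=i/N$, $1\le i\le p$, where $N$ is odd and $p/N<h$. Then the supremum of the
rates attainable with these delays and memory $h$ is exactly
$$
\sum_{i=1}^p\ln\frac{1+h_i}{1-h_i}-\ln|\alpha| .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let a feedback with delays $h_1,\dots,h_p$ give the rate $\omega$, and put $h_0=0$. In
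the proof of Proposition~\ref{pr:bound}, the limit $\Phi_\infty$ is now an exponential
sum with the same delays and complex coefficients. Since $m=1$, the function
\eqref{Gc} is
$$
G(\lambda)=\chi(\e^{-\lambda})-\Phi_c(\lambda)\adj(I-\e^{-\lambda}A_c)B_c ,
$$
and it has no zero for $\real\lambda>-\omega$. As $s\le r-1$, its exponents are among
the numbers $j+h_i$ with $0\le j\le r-1$ and $0\le i\le p$. The second term has no
integer exponent, so the coefficient of $\e^{-s\lambda}$ in $G$ is $c_s$.
Lemma~\ref{lem:mahler}, with $x_l=s$ and $x_J=r-1+h_p$, gives
\begin{equation}\label{prod}
|c_s|\,\e^{s\omega}\le
\prod_{j=0}^{s-1}\prod_{i=0}^p\Big(1+\frac{\nu-1+h_p}{s-j-h_i}\Big).
\end{equation}
Each factor is at most $\nu/(1-h)$, which proves the upper bound in 1.

For the lower bound take $d=\lfloor p/s\rfloor$ in the proof of \eqref{low}. By the
last statement of Lemma~\ref{lem:real}, that feedback has at most $sd\le p$ delayed
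derivatives. It remains to note that $d+1\ge(p+1)/s$.

In 2 we have $s=\nu=1$ and $|c_s|=|\alpha|$. The right side of \eqref{prod} is
$$
\prod_{i=0}^p\frac{N+p-i}{N-i}=\gamma(N,p)=\prod_{i=1}^p\frac{1+h_i}{1-h_i}.
$$
Every rate below $\ln\gamma(N,p)-\ln|\alpha|$ is attained, by part 1 of
Lemma~\ref{lem:scalar} with $d=p$, Lemma~\ref{lem:real} and
Proposition~\ref{pr:reg}.
\end{proof}

Under the assumptions of the theorem, the least number of delayed derivatives which
gives the rate $\omega$ is thus of exact order $\omega$ as $\omega\to\infty$, for fixed
$h$. If $\nu=1$, it is of exact order $\omega/h$, uniformly in $h\le1/2$, because then
$\ln\frac1{1-h}\le2h$.

\section{Examples}\label{examples}

By \eqref{classes}, terms in $z(t)$ and $z(t-1)$ are particular cases of the integral
in \eqref{sys}.

\subsection*{Example 1.}
The system
$$
\dot z_1(t)=\dot z_1(t-1)+u(t),\qquad \dot z_2(t)=z_1(t)
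$$
is Example 5 of \cite{RSB}, where it is shown to be completely stabilizable. Here
$\det A=0$, but $r=1$ and $A_c=1$. By Proposition~\ref{pr:bound}, no feedback
\eqref{fb} with memory less than one stabilizes it exponentially. So (C3) cannot be
replaced by $\det A=0$.

\subsection*{Example 2.}
Let $\alpha_2\neq1/\e$ and
\begin{align*}
\dot z_1(t)&=\alpha_1\dot z_1(t-1)+u(t),\\
\dot z_2(t)&=\alpha_2\dot z_2(t-1)+\dot z_1(t-1)+z_1(t-1).
\end{align*}
The second row of $\Delta$ is
$\left(-(\lambda+1)\e^{-\lambda},\ \lambda(1-\alpha_2\e^{-\lambda})\right)$. It never
vanishes, so (C1) holds. The pair $(A,B)$ is controllable, so (C2) holds, $r=2$ and
$\omega_*=-\frac12\ln|\alpha_1\alpha_2|$. With memory less than one, the system is
exponentially stabilizable for $\alpha_1=1/200$, $\alpha_2=100$, but not for
$\alpha_1=\alpha_2=1$.

\subsection*{Example 3.}
In the same system take $\alpha_1=0$ and $\alpha_2=2$. There are infinitely many
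eigenvalues on the line $\real\lambda=\ln2$, and the control reaches $z_2$ only after
one unit of time. Nevertheless, by Theorem~\ref{th:complete}, every rate is attainable
with every positive memory.

For $N=5$ and $d=2$ we have $\gamma(5,2)=7/2$ and
$$
\Gamma(w)=(1-w)^5\left(1+\tfrac32w+w^2\right)
=1-\tfrac72w+\tfrac72w^2-\tfrac72w^5+\tfrac72w^6-w^7 .
$$
With $\xi=(4/7)^{1/5}$, the neutral part
$$
\xi\left[\tfrac72\dot z_1(t-\tfrac15)+5\dot z_2(t-\tfrac15)\right]
-\xi^2\left[\tfrac72\dot z_1(t-\tfrac25)+\tfrac{45}7\dot z_2(t-\tfrac25)\right]
$$
gives $\det D(\lambda)=\Gamma(\xi\e^{-\lambda/5})$. For any memory $h\in(2/5,1)$, a
suitable regular part then gives any prescribed rate below $\ln(7/4)$. By
Theorem~\ref{th:number}, no gains at these two delays give a rate above $\ln(7/4)$.

\section{Conclusion}

For a system satisfying the two rank conditions of \cite{RSB}, the memory needed for
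complete stabilization by feedbacks \eqref{fb} is decided by $\det A_c$. If this
determinant is zero, any positive memory suffices. Otherwise the whole delay interval
is needed, and $-\frac1r\ln|\det A_c|$ is the exact limit of the rates attainable with
shorter memory.

We have not determined $\omega(h)$ for a fixed $h<1$ when $A_c$ is invertible, nor the
exact dependence on $h$ in Theorem~\ref{th:number} when $\nu>1$. As in \cite{RSB}, all
delays are taken to be exact. Stabilization of an unstable difference operator by
derivative feedback is known to be sensitive to small errors in the delays
\cite{LT,HVL}, and no robustness of this kind is claimed here.

\end{document}
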